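# Sharp Order Bounds for Auto-Regressive Approximation of Networks with Latent Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least order at which a stable auto-regressive model, however it is computed, approximates the manifest transfer function of a linear network within $\varepsilon$ in the $H_\infty$-norm. The network has $m$ manifest nodes and at most $\ell$ passive latent nodes, and both it and its latent subnetwork are Schur stable. If the powers of the adjacency matrix obey a fixed geometric bound (with a large enough constant) and the latent spectral radius is at most $1-\delta$, then for small $\varepsilon$ and $\delta$ the worst-case order is
$$\Theta\Big(\frac{\min\{m,\ell\}+\log(1+\delta/\varepsilon)}{\delta+\varepsilon}\Big).$$
This remains bounded as $\delta\to0$ and $\ell\to\infty$. If the transfer function is only $\alpha$-Hölder, with $0<\alpha\le1$ and a large enough fixed constant, then order $\Omega(m\varepsilon^{-3/(2\alpha)})$ is necessary, even for acyclic latent subnetworks. This order suffices when the manifest nodes form a cascade, in particular when $m=1$. For other topologies we prove only the upper bound $O(m\varepsilon^{-2/\alpha})$. It follows that the sharp rate for approximating zero-free $\alpha$-Hölder analytic functions on the disk by reciprocals of polynomials of degree $\tau$ is $\tau^{-2\alpha/3}$, which is slower than the Jackson rate $\tau^{-\alpha}$.

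## I. Introduction

Auto-regressive (AR) models are a common tool for inferring interactions from multichannel recordings in neuroscience, biology, and economics. The recorded nodes usually belong to a much larger network, and the model has to account for the unrecorded ones through additional lags. Its order must be chosen with little knowledge of the size or the stability margin of the hidden part. In this paper we ask how large the order has to be when the AR coefficients are chosen in the best possible way. The answer limits every identification method that returns a stable AR model, regardless of the amount of data.

*Literature review.* Nozari, Zhao, and Cortés [1] consider networks with passive latent nodes and latent adjacency matrix $A_{22}$. For each $\bar\rho\in(\rho(A_{22}),1)$, they prove that truncating the infinite AR expansion at order $\tau$ gives an $H_\infty$ error of at most $\bar\gamma\bar\rho^{\tau}$. They obtain a similar bound for least squares above a threshold order. The constants and the threshold depend on the network, and the guarantee deteriorates without limit as $\rho(A_{22})\to1$, see [1, Remark IV.5].

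Other analyses likewise start from the decay of the AR coefficients. This is the case for finite predictors [2], minimax AR estimation [3], closed-loop identification [4], and consensus networks with hidden agents [5]. The work [6] proves a lower bound, linear in the number of difficult modes, on the size of filter-based predictors that use past inputs as well as outputs. Its model class and loss differ from ours.

In the scalar case, our problem is uniform approximation on the disk by reciprocals of polynomials. Levin and Saff [7] showed that, on an interval, such reciprocals attain the Jackson rate for continuous complex-valued functions. In [8] they treat particular functions with boundary zeros on the disk. We are not aware of a sharp rate for Hölder classes on the disk, or of a determination of the role of the dimension in the matrix problem.

Several of our ingredients have earlier sources. Approximation by polynomials with zeros on a circle is studied in [9], [10]. The exponential size of the resolvent of a Jordan block is a basic example in [11]. Our hard scalar function is the bilinear image of a delay with roll-off, a standard test case in rational approximation [12]. The fixed-point equation in Section IV is a subordination equation of the kind used in free multiplicative convolution [13].

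*Statement of contributions.* Our first contribution concerns networks of arbitrary topology whose free response decays at a fixed geometric rate. Theorem III.5 gives the worst-case AR order up to constants, jointly in the accuracy, the latent stability margin, and the numbers of manifest and latent nodes. The dependence on the margin in [1] can be removed by choosing other coefficients. A factor $\min\{m,\ell\}$ in the order cannot be removed.

Our second contribution concerns networks for which only a Hölder bound on the transfer function is known. Theorem IV.3 shows that AR models need order at least a constant times $m\varepsilon^{-3/(2\alpha)}$, whereas finite impulse response models need only $O(\varepsilon^{-1/\alpha})$. We match the lower bound for cascades. For general topologies with $m\ge2$, a gap between the exponents $3/(2\alpha)$ and $2/\alpha$ remains. Our upper bounds are constructions from the transfer function, and we do not analyze estimation from data.

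*Notation.* We write $\mathbb D$ for the open unit disk, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for its supremum over the unit circle, and $\rho(\cdot)$ for the spectral radius. A function is *real* if its Taylor or Fourier coefficients are real. The matrix $J$ has ones on the first subdiagonal and zeros elsewhere. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the class under discussion.

We use two classical facts [14]. A matrix polynomial $P$ of degree at most $\tau$ satisfies Bernstein's inequality
$$\max_{|z|\le r'}\|P(z)\|\le (r'/r)^\tau\max_{|z|\le r}\|P(z)\|,\qquad 0<r<r'.\tag{1}$$
The Jackson kernel $\mathcal J_n$ is an even, nonnegative trigonometric polynomial of degree at most $2n$ with $\int_{-\pi}^{\pi}\mathcal J_n=1$ and $\int_{-\pi}^{\pi}t^2\mathcal J_n(t)\,dt\le C/n^2$.

## II. Problem formulation

Consider the network
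$$x(t+1)=Ax(t)+\begin{bmatrix}u(t)\\0\end{bmatrix},\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},$$
with $A$ real. The first $m$ nodes are *manifest*: they receive the input and are measured. The others are *latent* and receive no input. As in [1], the following holds throughout.

**Assumption II.1.** $\rho(A)<1$ and $\rho(A_{22})<1$.

In the delay variable $z$, the manifest transfer function is $zF(z)$, where
$$F(z)=\big[(I-zA)^{-1}\big]_{11}=\big(I-zA_{11}-z^2A_{12}(I-zA_{22})^{-1}A_{21}\big)^{-1}.\tag{2}$$
We have $F(0)=I$ and
$$\det F(z)=\frac{\det(I-zA_{22})}{\det(I-zA)},\tag{3}$$
so $F$ is analytic and invertible on $\overline{\mathbb D}$.

We identify the AR model $\tilde x(t+1)=\sum_{j=0}^{\tau-1}\tilde A_j\tilde x(t-j)+u(t)$ with the real polynomial $P(z)=I-\sum_j\tilde A_jz^{j+1}$. Its transfer function is $zP^{-1}$, so its *error* is $\|F-P^{-1}\|_\infty$. The model is *stable* if $P$ is invertible on $\overline{\mathbb D}$, which is the condition for $P^{-1}$ to belong to $H_\infty$. For a stable model, an error bound on the circle extends to $\overline{\mathbb D}$ by the maximum principle.

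**Problem II.2** ***(Worst-case AR order).*** Given a class $\mathcal N$ of networks, find the least integer $\tau(\mathcal N,\varepsilon)$ such that every network in $\mathcal N$ has a stable AR model of at most that order with error at most $\varepsilon$.

We consider the following classes.

- Fix $\lambda\in(0,1)$ and $\kappa\ge4/\lambda$. The class $\mathcal G(m,\ell,\delta)$ consists of the networks with $m$ manifest nodes and at most $\ell$ latent nodes such that $\|A^j\|\le\kappa\lambda^j$ for all $j\ge0$ and $\rho(A_{22})\le1-\delta$. We allow $\ell=\infty$ and $\delta=0$.
- Fix $\alpha\in(0,1]$ and $K\ge50$. The class $\mathcal H(m)$ consists of the networks with $m$ manifest nodes and any finite number of latent nodes such that
$$\|F(z)-F(z')\|\le K|z-z'|^\alpha,\qquad z,z'\in\overline{\mathbb D}.\tag{4}$$
For $\alpha=1$, this is a bound on the slope of the frequency response.
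- The class $\mathcal H_{\rm c}(m)$ consists of the *cascades* in $\mathcal H(m)$. In a cascade, the manifest nodes can be numbered so that no directed path leads from one of them to another of smaller index. Cycles that meet at most one manifest node are allowed, and $\mathcal H_{\rm c}(1)=\mathcal H(1)$.

**Remark II.3** ***(Accurate models recover direct interactions).*** The coefficient of $z$ in $F-P^{-1}$ is $A_{11}-\tilde A_0$. Every stable model with error at most $\varepsilon$ therefore satisfies $\|\tilde A_0-A_{11}\|\le\varepsilon$. □

We certify models through the residual $E=I-PF$. If $\|E\|_\infty\le1/2$, then $I-E$ is invertible on $\overline{\mathbb D}$. Hence $P$ is stable and
$$\|P^{-1}-F\|_\infty=\|FE(I-E)^{-1}\|_\infty\le2\|FE\|_\infty.\tag{5}$$

## III. Optimal order for geometrically stable networks

This section solves Problem II.2 for $\mathcal G(m,\ell,\delta)$ up to constants. We write $k=\min\{m,\ell\}$.

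### A. Approximate inversion of the transfer function

The first lemma shows that only $O(k)$ latent eigenvalues obstruct the inversion of $F$.

**Lemma III.1** ***(Clearing the poles of $F^{-1}$).*** Let $R=\lambda^{-1/5}$. For each network in $\mathcal G(m,\ell,\delta)$ there is a real polynomial $q(z)=\prod_{j=1}^d(1-\lambda_jz)$, with $d\le Ck$ and $|\lambda_j|\le1-\delta$, such that $qF^{-1}$ is analytic and has norm at most $e^{Ck}$ on $|z|\le R^2$.

*Proof.* If $k=\ell$, take $q=\det(I-zA_{22})$. On $|z|\le R^2$, the determinant and the adjugate of $I-zA_{22}$ are bounded by $(1+\kappa R^2)^\ell$, so the claim follows from (2).

Let $k=m$. We have $\|F\|\le M:=\kappa/(1-\lambda R^4)$ on $|z|\le R^4$. Let $1/\lambda_1,\dots,1/\lambda_d$ be the zeros of $\det F$ in $|z|\le R^3$, with multiplicity. By (3), $|\lambda_j|\le1-\delta$. Jensen's formula gives $R^d\le M^m$, so $d\le Cm$.

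By the maximum principle, $\Delta=(\det F)/q$ is bounded by $M^m(R-1)^{-d}\le e^{Cm}$ on $|z|\le R^4$. It has no zeros in $|z|\le R^3$, and $\Delta(0)=1$. Harnack's inequality for $Cm-\log|\Delta|$ gives $|\Delta|\ge e^{-C'm}$ on $|z|\le R^2$. Finally, $qF^{-1}=(\operatorname{adj}F)/\Delta$ and $\|\operatorname{adj}F\|\le M^{m-1}$. ∎

Next we construct an approximate inverse that is allowed to be noncausal.

**Lemma III.2** ***(A noncausal approximate inverse).*** For each network in $\mathcal G(m,\ell,\delta)$ and each $n\ge1$, there is a real Laurent polynomial $Q=\sum_{|j|\le2n}Q_jz^j$ with
$$\|I-QF\|_\infty\le C,\qquad\|F-FQF\|_\infty\le C/n.$$

*Proof.* On the unit circle, let $X=(F^*F+n^{-2}I)^{-1}F^*$ be the Tikhonov inverse of $F$. The singular value decomposition gives
$$\|X\|\le n/2,\qquad\|XF\|,\ \|FX\|\le1,\qquad\|F-FXF\|\le1/(2n).$$
Put $F_t(z)=F(ze^{\mathrm it})$, $X_t(z)=X(ze^{\mathrm it})$ and $D_t=F-F_t$. Since $\|F'\|_\infty\le C$, we have $\|D_t\|\le C|t|$. Thus $\|I-X_tF\|\le2+Cn|t|$. Moreover,
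$$F-FX_tF=(F_t-F_tX_tF_t)+D_t-D_tX_tF_t-F_tX_tD_t-D_tX_tD_t$$
has norm at most $1/(2n)+C|t|+Cnt^2$. Integrating both bounds against $\mathcal J_n$ proves the claim for $Q=\int X_t\,\mathcal J_n(t)\,dt$. Its coefficients are real because $X(\bar z)=\overline{X(z)}$ and $\mathcal J_n$ is even. ∎

### B. Models of a weakly coupled chain

Our main lower bounds use identical subsystems joined in a chain by weak links. The next lemma shows how such a chain forces $P$ to be large.

**Lemma III.3** ***(Amplification along a chain).*** Let $f$ be continuous on $\overline{\mathbb D}$, analytic and zero-free in $\mathbb D$, with $f(0)=1$. Let $F=fI-\theta zJ$ have size $n\times n$, where $0<\theta\le1/2$. Suppose that $P$ is a stable AR model with $\|F-P^{-1}\|_\infty\le\varepsilon\le\theta/16$. Put $g=\exp(-\frac1n\log\det P)$, with all logarithms vanishing at $z=0$. Then:

(i) $|g|\le\|P^{-1}\|\le|f|+2\theta$ on $\overline{\mathbb D}$.

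(ii) Let $\Omega$ be the path component of $\{z\in\overline{\mathbb D}:|f(z)|\ge2\theta\}$ that contains $0$. On $\Omega$,
$$\|P\|\le2/\theta,\qquad|\log g-\log f|\le4\varepsilon/|f|\le1/8.$$

(iii) If $3/4\le|z|\le1$ and $|f(z)|\le\theta/8$, then $\|P(z)\|\ge(\theta/2)^{n-1}|g(z)|^{-n}$.

*Proof.* Claim (i) holds because $|g|$ is the geometric mean of the singular values of $P^{-1}$.

On $\Omega$, the singular values of $F$ are at least $|f|-\theta\ge|f|/2\ge\theta$. This gives the bound on $\|P\|$. It also shows that $Z=F^{-1}(P^{-1}-F)$ satisfies $\|Z\|\le2\varepsilon/|f|\le1/16$. Both $\operatorname{tr}\log(I+Z)$ and $n(\log g-\log f)$ are continuous logarithms of $\det(I+Z)$ on $\Omega$ that vanish at $0$. They therefore coincide, and (ii) follows from $\|\log(I+Z)\|\le2\|Z\|$.

In (iii), the matrix $\theta zJ$ has $n-1$ singular values equal to $\theta|z|$. Hence $P^{-1}(z)$ has $n-1$ singular values of size at least $\theta(\frac34-\frac18-\frac1{16})\ge\theta/2$. The product of all $n$ singular values is $|g(z)|^n$, and the smallest is $1/\|P(z)\|$. ∎

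We also need to know that a model cannot benefit from unused manifest nodes.

**Lemma III.4** ***(Removal of isolated nodes).*** If $P$ is a stable model for $\operatorname{diag}(F_1,I)$ with error $\varepsilon\le1/2$, then its upper left block $P_{11}$ is a stable model for $F_1$ with error at most $2\varepsilon$.

*Proof.* Let $G=P^{-1}$. On $\overline{\mathbb D}$ we have $\|G_{22}^{-1}\|\le2$. The Schur complement $G_{11}-G_{12}G_{22}^{-1}G_{21}$ is the inverse of $P_{11}$, and it lies within $\varepsilon+2\varepsilon^2$ of $F_1$. ∎

### C. Matching bounds on the order

**Theorem III.5** ***(Worst-case order under geometric stability).*** There are $c,C,\varepsilon_0>0$, depending only on $\kappa$ and $\lambda$, such that for all $m,\ell\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le\varepsilon_0$,
$$c\,\Phi\le\tau\big(\mathcal G(m,\ell,\delta),\varepsilon\big)\le C\,\Phi,\qquad\Phi=\frac{\min\{m,\ell\}+\log(1+\delta/\varepsilon)}{\delta+\varepsilon}.$$

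*Proof of the upper bound.* Dividing $\varepsilon$ by a constant changes $\Phi$ by a bounded factor, so it suffices to achieve error $C\varepsilon$. Put $\eta=\max\{\delta,\varepsilon\}$. Replacing $A$ by $(1-\varepsilon)A$ changes $F$ by at most $C\varepsilon$, so we may assume that the network lies in $\mathcal G(m,\ell,\eta)$. Let $n=\lceil3/\eta\rceil$, and take $q$ and $Q$ from Lemmas III.1 and III.2.

We first build a small scalar polynomial that equals $1$ at the zeros of $q$ and vanishes to high order at the origin. Let $W(x)=\prod_{j=1}^d(1-\lambda_j^nx)$, and let $S$ be the Taylor polynomial of $1/W$ of degree $N-1$, where $N\ge3$. Define the real polynomials
$$\psi(z)=1-W(z^n)S(z^n),\qquad v(z)=S(z^n)\prod_{j=1}^d\frac{1-\lambda_j^nz^n}{1-\lambda_jz}.$$
Then $vq=1-\psi$, and $z^{nN}$ divides $\psi$. Since $|\lambda_j|^n\le e^{-3}<1/16$, we have $|1/W|\le(4/3)^d$ on $|x|\le4$ and $|W|\le(17/16)^d$ on $|x|\le1$. Cauchy's estimates give
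$$\|\psi\|_\infty\le2^{d+1}4^{-N},\qquad\|v\|_\infty\le2(2n)^d.$$

Let $Y$ be the Taylor polynomial of $qF^{-1}$ of degree $D$. By Lemma III.1, $\|qF^{-1}-Y\|_\infty\le Ce^{Ck}R^{-2D}$. Our model is
$$P=vY+\psi Q.$$
The product $\psi Q$ contains only positive powers of $z$. Thus $P$ is a real polynomial with $P(0)=I$, of degree at most $n(N+d+2)+D$. Its residual is
$$E=\psi\,(I-QF)+v\,(qF^{-1}-Y)F.$$

For a small constant $c_1$, choose
$$N\le C\big(k+\log(\eta/\varepsilon)\big),\qquad D\le C\big(k\log n+\log(1/\varepsilon)\big)$$
such that $\|\psi\|_\infty\le c_1\varepsilon/\eta$ and $\|v(qF^{-1}-Y)\|_\infty\le c_1\varepsilon$. Lemma III.2 then gives $\|E\|_\infty\le1/2$ and
$$\|FE\|_\infty\le C\varepsilon/(\eta n)+C\varepsilon\le C\varepsilon.$$
By (5), $P$ is stable and has error at most $C\varepsilon$. Its degree is at most $Cn(k+\log(\eta/\varepsilon))\le C\Phi$.

*Proof of the lower bound.* For $0<\eta\le1/128$ with $\eta\ge\delta$, consider the network with $k$ manifest and $k$ latent nodes given by
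$$A=\begin{bmatrix}-B&B\\-B&B\end{bmatrix},\qquad B=(1-\eta)I+16\eta J.\tag{6}$$
Here $A^2=0$, $\|A\|\le4$ and $\rho(A_{22})=1-\eta$. Adding $m-k$ isolated manifest nodes produces a member of $\mathcal G(m,\ell,\delta)$. By Lemma III.4, a stable model of order $\tau$ and error $\varepsilon$ for that member yields a stable model $P$ for (6) of order at most $\tau$ and error at most $2\varepsilon$.

For (6) we have $F=fI-\theta zJ$, with $f=1-(1-\eta)z$ and $\theta=16\eta$. Take $\eta=\max\{\delta,C_0\varepsilon\}$, where $C_0\ge2$ is an absolute constant fixed below, and take $\varepsilon_0$ small enough that $\eta\le1/128$. Lemma III.3 applies. Since $|f(z)|\ge1-|z|$, the set $\Omega$ contains the disk $|z|\le1-32\eta$.

Consider disks centered at $1-64\eta$. On the disk of radius $32\eta$, part (ii) gives $|g-f|\le16\varepsilon$. On the disk of radius $64\eta$ we have $|f|\le129\eta$, so part (i) gives $|g-f|\le290\eta$. The point $z_0=1-\eta$ lies at radius $63\eta$. By Hadamard's three-circle theorem, with $\gamma=\log_2(64/63)$,
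$$|g(z_0)-f(z_0)|\le(16\varepsilon)^\gamma(290\eta)^{1-\gamma}\le\eta$$
once $C_0$ is large enough.

Since $|f(z_0)|\le2\eta=\theta/8$, we get $|g(z_0)|\le3\eta$. Parts (iii) and (ii), together with (1), now give
$$\frac{(8/3)^k}{8\eta}\le\|P(z_0)\|\le\frac{(1-32\eta)^{-\tau}}{8\eta}.$$
Hence $\tau\ge ck/\eta\ge ck/(\delta+\varepsilon)$. This proves the lower bound if $\delta<16\varepsilon$.

If $\delta\ge16\varepsilon$, we also use (6) with scalar blocks and $\eta=\delta$. Lemma III.4 yields a polynomial $p$ of degree at most $\tau$ with $|f-1/p|\le2\varepsilon$ on $\overline{\mathbb D}$. As $|f|\ge\delta$ there, we have $|p|\le2/\delta$ and $|fp-1|\le4\varepsilon/\delta$. The polynomial $fp-1$ equals $-1$ at $z=1/(1-\delta)$. By (1),
$$\tau+1\ge\frac{\log(\delta/4\varepsilon)}{2\delta}.$$
The two bounds together give $\tau\ge c\,\Phi$. ∎

**Remark III.6** ***(Role of the latent stability margin).*** For $\delta=0$ and $\ell=\infty$, the worst-case order is $\Theta(m/\varepsilon)$. Thus neither a latent margin nor a bound on the number of latent nodes is needed. The truncated expansion of [1, Theorem III.2] admits no such guarantee. For $F=1-rz$ it gives $P^{-1}=(1-rz)/(1-(rz)^{\tau+1})$, whose error tends to infinity as $r\to1$ for every fixed $\tau\ge1$.

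For $\delta>0$, exponential convergence is necessarily delayed. Every method needs order $\Omega(k/\delta)$ to reach accuracy $\delta$, even on networks whose free response vanishes after two steps. □

## IV. Order bounds for Hölder transfer functions

Geometric stability is an assumption on every node, including those that cannot be observed. We now replace it by (4), which involves only the manifest transfer function.

We use two consequences of positivity. First, if $V$ is analytic in $\mathbb D$ with $\operatorname{Re}V\ge0$, the Schwarz–Pick lemma gives
$$|V'(z)|\le\frac{2\operatorname{Re}V(z)}{1-|z|^2}.\tag{7}$$
Second, let $G$ be an $m\times m$ function that is analytic and invertible in $\mathbb D$, with $G(0)=I$ and $\|G\|\le M$. Harnack's inequality for $\log(M^m/|\det G|)$ gives
$$\|G(z)^{-1}\|\le\frac{M^m}{|\det G(z)|}\le M^{2m/(1-|z|)}.\tag{8}$$

### A. Approximation of scalar functions

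In this subsection, $f$ is a scalar function that satisfies (4), is analytic and zero-free in $\mathbb D$, and has $f(0)=1$. Put $M=K+2$ and $H=\log M-\log f$, with $\log f(0)=0$. Then $\operatorname{Re}H>0$. We start by bounding $H$, including its imaginary part, wherever $f$ is not too small.

**Lemma IV.1** ***(Phase bound away from small values).*** If $0<\eta\le1/2$, $w\in\mathbb D$ and $|f(w)|\ge2K\eta^\alpha$, then $|H(w)|\le C\eta^{-1/2}$.

*Proof.* After a rotation, we may assume $w\ge0$. Put $w_1=(1-\eta)w$. On $[w_1,w]$ we have $|f-f(w)|\le|f(w)|/2$. Hence $|H(w)-H(w_1)|\le1$ and $|f(w_1)|\ge K\eta^\alpha$.

For $z\in\mathbb D$, the quantity $|1-w_1z|$ is at least both $\eta$ and $|z-w_1|$. So (4) gives $|f(z)|\le2|f(w_1)|\,|1-w_1z|/\eta$. Therefore
$$V(z)=\log\big(2|f(w_1)|/\eta\big)+\log(1-w_1z)-\log f(z)$$
has nonnegative real part. Also $\operatorname{Re}V(w_1)=\log(2(1-w_1^2)/\eta)\le4(1-w_1)/\eta$. For $0\le x\le w_1$, Harnack's inequality gives
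$$\operatorname{Re}V(x)\le\frac{(1+w_1)(1-x)}{(1-w_1)(1+x)}\operatorname{Re}V(w_1)\le\frac{8(1-x)}{\eta}.$$
By (7), $|V'(x)|\le16/\eta$, and so $|H'(x)|\le17/\eta$.

Applying (7) and Harnack's inequality to $H$ itself gives $|H'(x)|\le2\log M/(1-x)^2$. Integrate $H'$ over $[0,w_1]$, using the latter bound for $x\le1-\sqrt\eta$ and the former elsewhere. ∎

The construction below composes $f$ with a self-map of the disk. This changes $f$ very little, but turns $-\log f$ into the logarithmic potential of a positive measure of mass about $\eta^{-3/2}$. That measure then supplies the zeros of the polynomial.

**Proposition IV.2** ***(Jackson-type theorem for reciprocals on the disk).*** Let $f$ be real and $0<\eta\le1/2$. There is a real polynomial $p$ of degree at most $C\eta^{-3/2}$, zero-free on $\overline{\mathbb D}$ and with $p(0)=1$, such that $\|f-1/p\|_\infty\le C\eta^\alpha$.

*Proof.* Let $n$ be the least even integer with $n\ge\eta^{-3/2}$. We proceed in three steps.

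1) *Change of variable.* For $z\in\mathbb D$ and $t\ge0$, consider the equation
$$w=z\,e^{-tH(w)}.\tag{9}$$
By Rouché's theorem on the circles $|w|=r$ with $|z|<r<1$, it has exactly one solution $w=\phi_t(z)$ in $\mathbb D$, and this solution is simple. Hence $\phi_t$ is real, analytic in $z$, and continuous in $t$, with $\phi_0(z)=z$. Put $\phi=\phi_{1/n}$ and $g=f\circ\phi$. We claim that
$$|g-f|\le C\eta^\alpha\quad\text{on }\mathbb D.\tag{10}$$

Suppose that $t\le1/n$ and $|f(\phi_t(z))|\ge2K\eta^\alpha$. By (9) and Lemma IV.1,
$$|\phi_t(z)-z|\le t\,|H(\phi_t(z))|\le C\eta,$$
and so $|f(\phi_t(z))-f(z)|\le C\eta^\alpha$. This proves (10) where $|g(z)|\ge2K\eta^\alpha$.

At any other point, either $|f(z)|<2K\eta^\alpha$ or, by continuity, $|f(\phi_t(z))|=2K\eta^\alpha$ for some $t\le1/n$. In both cases $|f(z)|$ and $|g(z)|$ are at most $C\eta^\alpha$. This proves (10).

2) *Representation as a potential.* Differentiating (9) gives
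$$\frac{z\phi'}{\phi}=\frac1{1+\phi\,H'(\phi)/n}.$$
For $w=\phi(z)\ne0$, equation (9) implies $\operatorname{Re}H(w)/n<\log(1/|w|)$. By (7),
$$\frac{|wH'(w)|}{n}<\frac{2|w|\log(1/|w|)}{1-|w|^2}\le1.$$
Thus $\operatorname{Re}(z\phi'/\phi)>1/2$. Herglotz's theorem gives $z\phi'/\phi=\int(1-\zeta z)^{-1}d\nu(\zeta)$ for a probability measure $\nu$ on the unit circle. This measure is invariant under conjugation because $\phi$ is real.

By (9), $g=M(\phi/z)^n$, and $g(0)=1$. Integrating $g'/g$ yields
$$-\log g(z)=\int_{[0,\pi]}\Lambda(\omega,z)\,d\mu(\omega),\qquad\Lambda(\omega,z)=\log(1-e^{\mathrm i\omega}z)+\log(1-e^{-\mathrm i\omega}z),$$
where $\mu$ is a positive measure of mass $n/2$.

3) *Discretization.* Split $\mu$ into $n/2$ unit masses carried by consecutive closed intervals with disjoint interiors, dividing atoms if necessary. Choose $\omega_j$ in the $j$-th interval and put $p_0(z)=\prod_j(1-2z\cos\omega_j+z^2)$. Then
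$$|\log(gp_0)(z)|\le\int_0^\pi|\partial_\omega\Lambda|\,d\omega\le\int_{-\pi}^\pi\frac{d\omega}{|1-e^{\mathrm i\omega}z|}\le C\log\frac2{1-|z|}.$$
So $U=1/(gp_0)$ and $1/U$ are bounded by $(4/\eta)^C$ on $|z|\le1-\eta/2$. By Cauchy's estimates, a Taylor polynomial $U_1$ of $U$, of degree at most $C\eta^{-1}\log(1/\eta)\le C\eta^{-3/2}$, satisfies $|U_1/U-1|\le\eta$ on $|z|\le1-\eta$.

Take $p(z)=(p_0U_1)((1-\eta)z)$. It is real and zero-free on $\overline{\mathbb D}$, it equals $1$ at the origin, and it satisfies $|1/p(z)-g((1-\eta)z)|\le2M\eta$. The result follows from (10) and (4). ∎

### B. Necessary and sufficient orders

**Theorem IV.3** ***(Worst-case order under a Hölder bound).*** There are $c,C,\varepsilon_0>0$, depending only on $K$ and $\alpha$, such that for all $m\ge1$ and $0<\varepsilon\le\varepsilon_0$,
$$c\,m\,\varepsilon^{-3/(2\alpha)}\le\tau\big(\mathcal H_{\rm c}(m),\varepsilon\big)\le C\,m\,\varepsilon^{-3/(2\alpha)},\tag{11}$$
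$$c\,m\,\varepsilon^{-3/(2\alpha)}\le\tau\big(\mathcal H(m),\varepsilon\big)\le C\,m\,\varepsilon^{-2/\alpha}.\tag{12}$$
The lower bounds remain valid if the latent subnetwork is required to be acyclic.

*Proof of the upper bounds.* Put $\eta=\varepsilon^{1/\alpha}$. It suffices to achieve error $C\eta^\alpha$.

For a cascade, $F=\operatorname{diag}(f_1,\dots,f_m)+N$ with $N$ strictly lower triangular and $N(0)=0$. Each $f_j$ satisfies (4), and it is zero-free because $\prod_jf_j=\det F$. Let $p_j$ be given by Proposition IV.2, and put $\Pi=\operatorname{diag}(p_1,\dots,p_m)$.

The function $N$ satisfies (4) with constant $2K$. Its convolution $N_1$ with $\mathcal J_{\lceil1/\eta\rceil}$ is a real, strictly lower triangular polynomial with $N_1(0)=0$ and $\|N-N_1\|_\infty\le C\eta^\alpha$. Then
$$P=(\Pi^{-1}+N_1)^{-1}=\sum_{j=0}^{m-1}(-\Pi N_1)^j\,\Pi$$
is an AR model of order at most $Cm\eta^{-3/2}$ and error at most $C\eta^\alpha$. It is stable because $\det P=\prod_jp_j$.

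For a general network, let $F_\eta(z)=F((1-\eta)z)$. By (8), $\|F_\eta^{-1}\|\le e^{Cm/\eta}$ on $|z|\le1+\eta/2$. Hence a Taylor polynomial $P$ of $F_\eta^{-1}$ of degree at most $Cm/\eta^2$ satisfies $\|I-PF_\eta\|_\infty\le\eta$. Now apply (5) to $F_\eta$ and use (4).

*Proof of the lower bounds.* Let $\theta=32\varepsilon$, and define
$$s=\frac{1+z}{1-z},\qquad f_*(z)=(1-z)^{2\alpha}e^{1-s},\qquad F_*=f_*I_m-\theta zJ,$$
with $f_*(1)=0$. The variable $s$ maps $\mathbb D$ onto the right half-plane, and $f_*(0)=1$. We proceed in three steps.

1) *Realization by a finite network.* We have $|f_*|\le e|1-z|^{2\alpha}$ and $|f_*'|\le6e|1-z|^{2\alpha-2}$. Let $h=|z-z'|$. If the segment $[z,z']$ comes within $\sqrt h$ of $1$, then both endpoints are within $3\sqrt h$ of $1$, and the first bound gives $|f_*(z)-f_*(z')|\le18e\,h^\alpha$. Otherwise the second bound gives $6e\,h^\alpha$. So $f_*$ has Hölder constant at most $18e<49$.

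Take $r<1$ close to $1$, and let $p$ be a Taylor polynomial of $1/f_*(rz)$ of high degree. As the degree grows, $1/p$ and its derivative converge uniformly on $\overline{\mathbb D}$. We can therefore arrange that $p$ is zero-free on $\overline{\mathbb D}$, that $\|1/p-f_*\|_\infty\le\varepsilon$, and that $1/p$ has Hölder constant at most $49$. For $\theta\le1/2$, the function $F=p^{-1}I-\theta zJ$ then satisfies (4).

Its inverse $F^{-1}=\sum_{j<m}p^{j+1}(\theta zJ)^j$ is a lower triangular polynomial equal to $I$ at the origin. Thus $F$ is realized by a block companion matrix $A$, whose latent nodes store past values of the manifest nodes. This network is a cascade and its latent subnetwork is acyclic. It is stable because $\det(I-zA)=p^m$.

Let $P$ be a stable model of order $\tau$ with error at most $\varepsilon$ for this network. Then $\|F_*-P^{-1}\|_\infty\le2\varepsilon=\theta/16$, so Lemma III.3 applies to $F_*$ and $P$. Let $g$ and $\Omega$ be as in that lemma.

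2) *The model must be large at an interior point.* Put
$$a=\theta^{1/(2\alpha)},\qquad L=1/a,\qquad\xi=L^{3/2}/6.$$
By taking $\varepsilon_0$ small, we may assume that $L$ and $\xi$ exceed any given absolute constant. On $\overline{\mathbb D}$ we have $|1-z+a|\ge\max\{|1-z|,a\}$. Lemma III.3(i) gives $|g|\le e|1-z|^{2\alpha}+2a^{2\alpha}\le5|1-z+a|^{2\alpha}$. Hence
$$V=\log5+2\alpha\log(1-z+a)-\log g$$
is analytic in $\mathbb D$, continuous on $\overline{\mathbb D}$, and has nonnegative real part.

On the boundary arc where $s=\mathrm it$ with $|t|\le L$, we have $|1-z|=2/\sqrt{1+t^2}\ge a$, and so $|f_*|\ge e\theta$. This arc is joined to $0$ by the segment $[-1,0]$, on which $f_*\ge1$. The arc therefore lies in $\Omega$. On it, Lemma III.3(ii) gives
$$|V-s|=\Big|\log5-1+2\alpha\log\Big(1+\frac a{1-z}\Big)-(\log g-\log f_*)\Big|\le3,$$
where we used $|\log(1+\zeta)|\le|\zeta|$ for $\operatorname{Re}\zeta\ge0$.

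Apply Lemma A.1 in the appendix to $V$ as a function of $s$. It gives $\operatorname{Re}V\ge\xi/7$ at $z_0=(\xi-1)/(\xi+1)$. Since $1-z_0\le2/\xi\le a$,
$$|g(z_0)|\le20\,\theta\,e^{-\xi/7},\qquad|f_*(z_0)|\le\theta e^{1-\xi}\le\theta/8.$$
By Lemma III.3(iii),
$$\|P(z_0)\|\ge\big(e^{\xi/7}/40\big)^m\ge e^{m\xi/8}.\tag{13}$$

3) *A stable model of low order cannot be that large.* Lemma III.3(i) gives $\|P^{-1}\|\le12$. By (8), $\|P(z)\|\le e^{5m/(1-|z|)}$. We use this on the disk of radius $1-80/\xi\ge1/2$ and extend to the unit disk by (1). The result is
$$\|P(z_0)\|\le\exp\Big(\frac{m\xi}{16}+\frac{160\,\tau}{\xi}\Big).$$
Comparing with (13) gives
$$\tau\ge\frac{m\xi^2}{2560}=\frac{m\,(32\varepsilon)^{-3/(2\alpha)}}{92160}.\qquad∎$$

For $m=1$, the function $F_*=f_*$ does not depend on $\varepsilon$. Steps 2 and 3 above, combined with Proposition IV.2, give the following statement about a single function.

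**Corollary IV.4** ***(The Jackson rate fails for reciprocals on the disk).*** Let $0<\alpha\le1$. Every real $\alpha$-Hölder function on $\overline{\mathbb D}$ that is analytic and zero-free in $\mathbb D$ and equals $1$ at the origin has stable AR models of order $\tau$ with error $O(\tau^{-2\alpha/3})$. For $f_*(z)=(1-z)^{2\alpha}\exp(-2z/(1-z))$, the best such error is $\Theta(\tau^{-2\alpha/3})$.

**Remark IV.5** ***(Auto-regressive versus finite impulse response models).*** Convolution with a Jackson kernel gives every network in $\mathcal H(m)$ a finite impulse response model of order $O(\varepsilon^{-1/\alpha})$ and error $\varepsilon$, independently of $m$. By (12), AR models need at least a constant times $m\varepsilon^{-1/(2\alpha)}$ as many lags in the worst case. The examples responsible have acyclic latent subnetworks. Each of them is therefore represented exactly above some finite order, in agreement with [1, Corollary III.5]. For cascades, (11) shows that this exactness does not improve the worst-case order by more than a constant factor. □

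## V. Conclusions

We have bounded the order that any stable AR model needs to approximate the manifest transfer function of a network with passive latent nodes. Under a fixed geometric bound on the whole network, the worst-case order is determined up to constants for all topologies. It stays finite without a latent stability margin and grows linearly with the smaller of the two node counts. Under a Hölder bound alone, order $m\varepsilon^{-3/(2\alpha)}$ is necessary, and it is sufficient for cascades.

Two questions remain open. The first is whether feedback among distinct manifest nodes raises the exponent in (12) above $3/(2\alpha)$. The second is how much data an estimator needs to attain the orders found here.

## Appendix

The following lemma is the source of the exponent $3/2$ in the lower bound. A positive-real function that stays close to $s$ up to frequency $L$ must reach size $L^{3/2}$ on the real axis, up to a constant.

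**Lemma A.1** ***(Extrapolation of positive-real functions).*** Let $V$ be bounded and continuous on $\operatorname{Re}s\ge0$ and analytic on $\operatorname{Re}s>0$, with $\operatorname{Re}V\ge0$. Suppose that $L\ge60$ and $|V(\mathrm it)-\mathrm it|\le3$ for $|t|\le L$. Then $\operatorname{Re}V(\xi)\ge\xi/7$ at $\xi=L^{3/2}/6$.

*Proof.* Let $\chi(s)=s+\sqrt{s^2+L^2}$, with the principal branch in the right half-plane. This function extends continuously to the imaginary axis, has no zeros, and satisfies $|\chi(s)|\ge|s|$. By Cauchy's theorem,
$$\int_{\mathbb R}V(\mathrm it)\,\chi(\mathrm it)^{-j}\,dt=0,\qquad j\in\{2,4\}.\tag{14}$$

For $|t|>L$ we have $\chi(\mathrm it)=\pm\mathrm i\,b(t)$, where $b(t)=|t|+\sqrt{t^2-L^2}\ge|t|$. For $t=L\sin\omega$ with $|\omega|\le\pi/2$ we have $\chi(\mathrm it)=Le^{\mathrm i\omega}$. Therefore
$$\operatorname{Re}\int_{-L}^L\mathrm it\,\chi(\mathrm it)^{-j}dt=\frac{L^{2-j}}2\int_{-\pi/2}^{\pi/2}\sin2\omega\,\sin j\omega\,d\omega,$$
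which equals $\pi/4$ for $j=2$ and $0$ for $j=4$. Replacing the factor $\mathrm it$ by $V(\mathrm it)$ changes this integral by at most $6L^{1-j}$.

Put $u(t)=\operatorname{Re}V(\mathrm it)\ge0$. Taking real parts in (14) gives
$$\int_{|t|>L}\frac{u}{b^2}\,dt\ge\frac\pi4-\frac6L,\qquad\int_{|t|>L}\frac{u}{b^4}\,dt\le\frac6{L^3}.$$
For $|t|>L$ we have $(\xi^2+t^2)^{-1}\ge(\xi^2+b^2)^{-1}\ge b^{-2}-\xi^2b^{-4}$. The Poisson formula now yields
$$\operatorname{Re}V(\xi)=\frac\xi\pi\int_{\mathbb R}\frac{u(t)}{\xi^2+t^2}\,dt\ge\frac\xi\pi\Big(\frac\pi4-\frac1{10}-\frac16\Big)\ge\frac\xi7.\qquad∎$$
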